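# Sharp Relaxation Rates for Penalized Sample Average Approximation of Stochastic Mathematical Programs with Complementarity Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract**

Liu, Xu and Ye solve one-stage stochastic programs with complementarity constraints by a smoothed partial exact penalty. In computations they relax complementarity to $y_jz_j\le t_N$, where $N$ is the sample size and $t_N$ equals the smoothing parameter. We determine how far their convergence to M-stationary points extends to this scheme. We consider $C^k$ integrands ($k\ge2$), $n$ upper level variables in a polyhedron, a strongly monotone lower level with at least two variables, and nondegenerate light-tailed additive noise. Let $t_N=N^{-p}$ and $\gamma=\max\{0,1-(n-1)/k\}$. We construct a problem with a linear objective for which, whenever $p\gamma<3$, local minimizers almost surely accumulate at a global maximizer that is not M-stationary. Conversely, if $p\gamma>3$ and the penalty parameter is large enough, then for every problem in the class all accumulation points of second order points in a given compact set are almost surely M-stationary. For convergence in probability the threshold is $p\gamma=1$. If $n\ge k+2$, no sequence $t_N$ works for all problems.

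**Keywords:** sample average approximation, partial exact penalization, Scholtes regularization, M-stationary point, quantitative Sard theorem.

**AMS subject classification:** 90C15, 90C33, 65K10, 58K05.

## 1 Introduction

We consider the stochastic mathematical program with complementarity constraints

$$
\min_{x,y}\ \mathbb E[f(x,y,\xi)]\quad\text{s.t.}\quad x\in X,\quad 0\le \mathbb E[F(x,y,\xi)]\perp y\ge0, \tag{1}
$$

where $x\in\mathbb R^n$ and $y\in\mathbb R^m$. Let $f_N$ and $F_N$ be the averages of $f$ and $F$ over the first $N$ terms of an iid sequence. Building on [9], Liu, Xu and Ye [11] introduce a slack vector $z$ and penalize the equation $F_N=z$. In their computations [11, Section 6.2] they solve

$$
\begin{aligned}
\min_{x,y,z}\quad & f_N(x,y)+\rho\sum_{j=1}^m\sqrt{(F_{N,j}(x,y)-z_j)^2+\delta_N}\\
\text{s.t.}\quad & x\in X,\quad y\ge0,\quad z\ge0,\quad y_jz_j\le t_N\quad(j=1,\dots,m),
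\end{aligned} \tag{2}
$$

with $t_N=\delta_N$. Their convergence result for M-stationary points [11, Proposition 6.2] concerns $t_N=0$. They justify $t_N>0$ by noting that the constraint $0\le y\perp z\ge0$ always satisfies MPEC-LICQ, so that the theory of Scholtes [12] applies.

That argument covers $t\downarrow0$ with $N$ and $\delta$ fixed. It does not cover the joint limit, in which the curvature of the objective is unbounded. The joint limit matters, because the purpose of the method is to handle problems (1) that violate MPEC-LICQ.

The earlier results closest to this question are the following. Scholtes [12] obtains M-stationary limits from second order points of his regularization under MPEC-LICQ. Under MPEC-MFCQ, limits of KKT points are C-stationary [5]. Shikhman and Lämmel [14] analyze how indices change in the limit under nondegeneracy conditions. Sampling is combined with the regularization in [10]. Other schemes with strong stationarity guarantees appear in [1, 6, 8, 15]. Scholtes and Stöhr [13] show that MPEC-LICQ is generic, which suggests that sampling noise may remove the degeneracy by itself. To our knowledge, none of these works determines how small $t_N$ must be for this to happen.

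We answer this question for the problems in Assumption 2.1 below, with $m\ge2$ and $\rho$ large enough. Let $0<\delta_N\le t_N=N^{-p}$. The table shows when second order points of (2) in a compact set approach the M-stationary points of (1) for every such problem.

| Integrands | In probability | Almost surely |
|---|---|---|
| $C^\infty$, or $C^k$ with $n=1$ | iff $p>1$ | iff $p>3$ |
| $C^k$, $2\le n\le k$ | threshold $p=\frac{k}{k-n+1}$ | threshold $p=\frac{3k}{k-n+1}$ |
| $C^k$, $n=k+1$ | for no $p$ | for no $p$ |
| $C^k$, $n\ge k+2$ | for no sequence $t_N$ | for no sequence $t_N$ |

Three features of the result should be noted.

- The counterexamples have a linear objective and Gaussian noise, and they satisfy MPEC-NNAMCQ at every feasible point. The offending points are local minimizers of (2), and they approach a global maximizer of (1).
- The upper bound does not assume MPEC-LICQ. It matches the lower bound on the failure probability up to a factor $N^{o(1)}$.
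- The case $k=2$ corresponds to the Lipschitz gradients assumed in [11]. There the almost sure threshold is $3$ for $n=1$ and $6$ for $n=2$, and no power of $N$ suffices for $n\ge3$.

The examples use functions with many critical values, an idea that goes back to Whitney [16]. The upper bound uses Yomdin's method [17] of replacing smooth functions by polynomials on small cubes. Two further steps are specific to our problem. A nonstationary limit leaves at most $n-1$ free directions. Moreover, the second order condition forces the multipliers, or the other unknowns, to vary rapidly with the noise, and this can happen only on a set of small measure.

Section 2 collects the assumptions and optimality conditions. Section 3 proves the lower bound and Section 4 the upper bound. Section 5 contains concluding remarks.

## 2 Preliminaries

We write $w=(x,y,z)$, $\tau=\sqrt t$, $\bar f=\mathbb E f$, $\bar F=\mathbb E F$ and $\bar h(w)=\bar F(x,y)-z$. The norm is Euclidean, $\nabla$ denotes a gradient or a Jacobian, and $\mathbb D(A,B)=\sup_{a\in A}d(a,B)$, with $\mathbb D(\emptyset,B)=0$. The letter $C$ denotes constants that may change from line to line. The events below are projections of Borel sets, so they are measurable once the probability space is completed. Throughout, $k\ge2$ is an integer and

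$$\gamma=\max\{0,\,1-(n-1)/k\}.$$

### 2.1 Assumptions and M-stationarity

**Assumption 2.1** *The set $X$ is a nonempty convex polyhedron. We have $\xi=(\zeta,\eta)$ with $\zeta$ and $\eta$ independent, $f$ does not depend on $\eta$, and $F(x,y,\xi)=G(x,y,\zeta)+\eta$. Moreover:*

*(a) $f$ and $G$ are $C^k$ in $(x,y)$, and their derivatives of orders $0,\dots,k$ are bounded on bounded sets, uniformly in $\zeta$;*

*(b) $\eta$ has mean zero and a bounded density on $\mathbb R^m$, and $\mathbb E e^{c\|\eta\|}<\infty$ for some $c>0$;*

*(c) there is $\sigma>0$ such that $v^T\nabla_y\bar F(x,y)v\ge\sigma\|v\|^2$ for all $x,y,v$.*

A point $w$ is *feasible* for (1) if $x\in X$, $\bar h(w)=0$ and $0\le y\perp z\ge0$. It is *M-stationary* if, in addition, there are $\lambda,\beta^y,\beta^z\in\mathbb R^m$ and $\chi\in\mathcal N_X(x)$ such that

$$\nabla\bar f(w)+\nabla\bar h(w)^T\lambda+(\chi,\beta^y,\beta^z)=0 \tag{3}$$

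and, for each $j$,

$$
\beta_j^y=0\ \text{ if }y_j>0;\qquad \beta^z_j=0\ \text{ if }z_j>0;\qquad \beta^y_j\beta^z_j=0\ \text{ or }\ \beta_j^y,\beta_j^z<0\ \text{ if }y_j=z_j=0. \tag{4}
$$

Let $S_M$ be the set of M-stationary points. The $z$-part of (3) gives $\beta^z=\lambda$. Whenever $\beta_j^y\beta^z_j\ge0$ for all $j$, multiplying the $y$-part by $\lambda$ gives

$$\sigma\|\lambda\|^2\le\lambda^T\nabla_y\bar F\,\lambda\le\|\nabla_y\bar f\|\,\|\lambda\|. \tag{5}$$

Thus the multipliers are locally bounded and $S_M$ is closed. Taking $\bar f=0$ in (5) shows that MPEC-NNAMCQ holds at every feasible point.

### 2.2 Second order points

For deterministic $C^2$ functions $f,F$ and $t,\delta>0$, let $P(f,F)$ denote problem (2) with these data, and put $h=F-z$. Define

$$
r(\lambda)_j=\frac{\sqrt\delta\,\lambda_j}{\sqrt{\rho^2-\lambda_j^2}},\qquad R=\nabla r(\lambda)=\operatorname{diag}\frac{\sqrt\delta\,\rho^2}{(\rho^2-\lambda_j^2)^{3/2}}\qquad(|\lambda_j|<\rho).
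$$

As a function of $h$, the penalty term has gradient $\lambda$ and Hessian $R^{-1}$, where $h=r(\lambda)$. The KKT conditions of $P(f,F)$ at a point $w$ satisfying its constraints are therefore

$$
h(w)=r(\lambda),\qquad \nabla f(w)+\nabla h(w)^T\lambda+(\chi,\beta^y,\beta^z)=0, \tag{6}
$$

with $\chi\in\mathcal N_X(x)$, $\beta_j^y=\mu_jz_j-\pi_j^y$ and $\beta_j^z=\mu_jy_j-\pi_j^z$. Here $\mu_j,\pi^y_j,\pi^z_j\ge0$ are the multipliers of $y_jz_j\le t$, $y_j\ge0$ and $z_j\ge0$, and they vanish for inactive constraints. In every case $\beta^y_j\beta_j^z\ge0$.

The *stratum* of $w$ consists of the points that lie in the relative interior of the same face of $X$ and have the same active constraints on $(y,z)$. It is a manifold, and we denote its tangent space at $w$ by $T(w)$.

**Definition 2.2** A KKT point $w$ is a *second order point* if

$$v^THv+(Jv)^TR^{-1}(Jv)\ge0\qquad\text{for all }v\in T(w), \tag{7}$$

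where $J=\nabla h(w)$ and $H=\nabla^2f+\sum_j\lambda_j\nabla^2h_j+\sum_j\mu_j\nabla^2(y_jz_j)$.

Every local minimizer is a second order point, because $X$ is polyhedral and the active constraints on $(y,z)$ have independent gradients.

When $y_iz_i=t$, let $v_i\in T(w)$ be the vector with entries $(y_i,-z_i)/\tau$ in the $i$-th pair and zeros elsewhere. Then

$$v_i^T\,\mu_i\nabla^2(y_iz_i)\,v_i=-2\mu_i. \tag{8}$$

### 2.3 Semialgebraic selections

We use the following form of definable choice and cell decomposition [4, Chapters 3, 6 and 7].

**Proposition 2.3** *Let $A\subseteq\mathbb R^q\times\mathbb R^m\times\mathbb R^l$ be semialgebraic. There are an integer $N_0$ and a semialgebraic map $\phi$, defined on the projection of $A$ to the first two factors, such that $(a,u,\phi(a,u))\in A$ and, for every $a$:*

*(i) $\phi(a,\cdot)$ is $C^1$ on an open subset of $\mathbb R^m$ that contains almost every point of its domain;*

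*(ii) on every line parallel to a coordinate axis, the domain of $\phi(a,\cdot)$ splits into at most $N_0$ points and intervals on which each component is continuous and monotone.*

## 3 The lower bound

### 3.1 A family of examples

Let $m\ge2$, $X=[-1,1]^n$ and $x=(x_1,x')$. Let $\eta$ be standard normal in $\mathbb R^m$, and let $g:\mathbb R^{n-1}\to[0,1]$ be $C^k$ with $g(0)=0$. Set

$$
\begin{gathered}
f=x_1-4y_1+2y_2,\\
F_1=y_1-x_1+\eta_1,\qquad F_2=y_2-x_1+g(x')+\eta_2,\qquad F_j=y_j+1+\eta_j\quad(j\ge3).
\end{gathered}\tag{9}
$$

Assumption 2.1 holds with $\sigma=1$. Let $w^*$ be the feasible point with $x=0$ and $y=0$.

At every feasible point, $y_1=(x_1)_+$ and $y_2\le(x_1)_+$. Hence $f\le-|x_1|$, and $w^*$ is a global maximizer of (1).

The point $w^*$ is not M-stationary. Indeed, (3) gives $\lambda_1+\lambda_2=1$ and

$$(\beta^y_1,\beta^z_1)=(4-\lambda_1,\lambda_1),\qquad(\beta_2^y,\beta_2^z)=(-2-\lambda_2,\lambda_2).$$

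Condition (4) requires $\lambda_1\in\{0,4\}$ and $\lambda_2\in[-2,0]$, which contradicts $\lambda_1+\lambda_2=1$.

Let $\bar\eta$ be the sample mean of $\eta$ and put $\theta_N=\bar\eta_1-\bar\eta_2$. We call $x'$ a *flat point* of $g$ if $g$ is constant near $x'$.

**Proposition 3.1** *Let $\rho\ge10$ and $0<\delta\le t$. Suppose that $x'$ is a flat point with $0\le\theta_N-g(x')\le\tau/2$, and that $\|x'\|$, $\|\bar\eta\|$ and $\tau$ are sufficiently small. Then problem (2) for the data (9) has a local minimizer $w$ with*

$$\|w-w^*\|\le C(\|x'\|+\|\bar\eta\|+\tau).$$

**Proof.** Near the flat point the objective does not depend on $x'$. Each pair $j\ge3$ forms a separate problem, which is solved by $(y_j,z_j)=(0,1+\bar\eta_j)$. It remains to find a local minimizer in $(x_1,y_1,z_1,y_2,z_2)$.

For $\lambda_1\in(1,3)$, put $\lambda_2=1-\lambda_1$, $\mu_1=\sqrt{\lambda_1(4-\lambda_1)}/\tau$ and

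$$
y_1=\frac{\lambda_1}{\mu_1},\qquad z_1=\frac{4-\lambda_1}{\mu_1},\qquad y_2=z_2=0,\qquad x_1=\bar\eta_2+g(x')-r(\lambda_2).
$$

Then $y_1z_1=t$. The second equation in (6) holds with $\pi_2^y=3-\lambda_1>0$ and $\pi_2^z=\lambda_1-1>0$. We also have $h_2=r(\lambda_2)$. The remaining equation $h_1=r(\lambda_1)$ reads

$$
g(x')-\theta_N=\frac{\tau(2\lambda_1-4)}{\sqrt{\lambda_1(4-\lambda_1)}}-r(\lambda_1)+r(1-\lambda_1). \tag{10}
$$

For $|\lambda_j|\le3$ and $\rho\ge10$ we have $|r(\lambda_j)|\le\tau/3$ and $R_{jj}\le\tau/8$. The right side of (10) is therefore less than $-\tau/2$ at $\lambda_1=1$ and positive at $\lambda_1=3$. So (10) has a solution in $(1,3)$, and we obtain a KKT point with strict complementarity.

The critical directions are $a v_1+b\,e_{x_1}$. By (8) and the Cauchy–Schwarz inequality, the form (7) in such a direction equals

$$
-2\mu_1a^2+\frac{(a(y_1+z_1)/\tau-b)^2}{R_{11}}+\frac{b^2}{R_{22}}\ \ge\ a^2\Big(-\frac4\tau+\frac{4}{R_{11}+R_{22}}\Big)\ \ge\ \frac{12a^2}{\tau}.
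$$

Here we used $\mu_1\le2/\tau$ and $y_1+z_1\ge2\tau$. The form is also positive when $a=0\ne b$. Hence the second order sufficient condition holds in these five variables. The distance estimate follows from the formulas above and $0\le g(x')\le\theta_N$. ∎

### 3.2 Functions with many flat values

Let $a(\tau)>0$. We say that $g$ *fills* $a$ if for every $\epsilon>0$ there is $\epsilon'>0$ with the following property. Whenever $\tau\le\epsilon'$ and $0\le\theta\le\min\{a(\tau),\epsilon'\}$, there is a flat point $x'$ with

$$\|x'\|\le\epsilon,\qquad 0\le\theta-g(x')\le\tau/2.$$

The zero function fills $\tau/2$. This is the function we use when $n=1$.

**Lemma 3.2** *Let $n\ge2$. There is a $C^k$ function $g:\mathbb R^{n-1}\to[0,1]$ with $g(0)=0$ that fills*

*(i) some $a$ with $a(\tau)=\tau^{\gamma+o(1)}$ as $\tau\to0$;*

*(ii) $a\equiv1$, if $n\ge k+2$.*

**Proof.** The function will depend only on the first $\nu$ coordinates of $x'$, and we set the other coordinates of the flat points to zero.

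Fix an integer $b\ge2$, and give the unit cube of $\mathbb R^\nu$ level $0$. Divide each cube of level $l-1$ into $b^\nu$ congruent cells, labelled $0,\dots,b^\nu-1$. In each cell, the concentric cube $Q$ of half the side has level $l$ and carries the label $d(Q)$ of the cell. Its side is $(2b)^{-l}$.

Let $\psi_Q$ be a rescaled copy of a fixed smooth bump with values in $[0,1]$, equal to $1$ on $Q$ and supported in the interior of its cell. For $L\le\infty$, put

$$g_{b,L}=\sum_{1\le l\le L}b^{-\nu l}\sum_{Q\text{ of level }l}d(Q)\psi_Q .$$

Then $0\le g_{b,L}\le1$. Bumps of the same level have disjoint supports, so the $l$-th term has $C^k$ norm at most

$$C\,b^{\nu}\,b^{-\nu l}(2b)^{kl}. \tag{11}$$

Inside a cube $Q$ of level $l\le L$, all deeper bumps vanish near the boundary. So $Q$ contains flat points at which $g_{b,L}$ equals the number whose digits in base $b^\nu$ are the labels of the ancestors of $Q$ and of $Q$ itself. Thus every multiple of $b^{-\nu l}$ in $[0,1)$ is attained at a flat point.

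Part (i). Take $\nu=\min\{n-1,k\}$ and $a_j=8^{-kj}j^{-(k-\nu)j}$, and define

$$g(x')=\sum_{j\ge2}a_j\,g_{j,j}\big(2^{j+1}x'-(2,\dots,2)\big).$$

The $j$-th term is supported in $[2^{-j},3\cdot2^{-j-1}]^\nu$, and these cubes are disjoint. By (11), its $C^k$ norm is at most $Cj^{\nu+1}2^{-kj}$. Hence $g\in C^k$ and $g(0)=0$.

In the $j$-th cube, the values at flat points include all multiples of $\epsilon_j=a_jj^{-\nu j}=(8j)^{-kj}$ in $[0,a_j)$. Let $j$ be the least index with $\epsilon_j\le\tau/2$, and put $a(\tau)=a_j$. As $\tau\to0$ we have $j\to\infty$, so $g$ fills $a$. Finally, $\log\epsilon_{j}/\log\epsilon_{j-1}\to1$ and $\log a_j/\log\epsilon_j\to1-\nu/k=\gamma$. Therefore $a(\tau)=\tau^{\gamma+o(1)}$.

Part (ii). Take $\nu=k+1$, $b=2^{k+1}$ and $L=\infty$. Then (11) is at most $C2^{-l}$, so $g_{b,\infty}\in C^k$. Translate it so that the point common to the cubes with labels $0,0,\dots$ is the origin. The function vanishes there.

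Given $\theta\in[0,1)$, round it down to a multiple of $b^{-\nu l}$, where $b^{-\nu l}\le\tau/2$. This value is attained at a flat point. If $\theta<b^{-\nu j}$ and $l\ge j$, its first $j$ digits vanish, so the flat point lies within $\sqrt\nu(2b)^{-j}$ of the origin. ∎

### 3.3 Failure of convergence

We need a classical recurrence property of the type studied by Chung and Erdős [3]. A proof is given in the appendix.

**Lemma 3.3** *For every $c>0$, almost surely $0\le\theta_N\le cN^{-3/2}$ for infinitely many $N$.*

**Theorem 3.4** *Let $k\ge2$, $n\ge1$ and $m\ge2$. The function $g$ in (9) can be chosen so that (i) and (ii) hold for all $\rho\ge10$, all $c,p>0$ and all $0<\delta_N\le t_N=cN^{-p}$. Here $U$ is any neighborhood of the non-M-stationary point $w^*$, and $q_N$ is the probability that (2) has a local minimizer in $U$.*

*(i) If $p\gamma<1$, then $\liminf q_N\ge1/2$. If $p\gamma\ge1$, then $q_N\ge N^{(1-p\gamma)/2-o(1)}$.*

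*(ii) If $p\gamma<3$, then almost surely $w^*$ is an accumulation point of local minimizers of (2).*

*In addition:*

*(iii) If $n\ge k+2$, then $g$ can be chosen so that $\liminf q_N\ge1/2$ and the conclusion of (ii) hold for all sequences $0<\delta_N\le t_N\to0$.*

*(iv) For the linear problem $g=0$, we have $\liminf q_N>0$ if $p\le1$, and the conclusion of (ii) holds if $p\le3$.*

**Proof.** Suppose that $g$ fills $a$. By Proposition 3.1, there is $\epsilon>0$ such that, for large $N$, problem (2) has a local minimizer in $U$ on the event

$$\{0\le\theta_N\le a(\sqrt{t_N})\}\cap\{\|\bar\eta\|\le\epsilon\}.$$

The second event fails with exponentially small probability, and almost surely it fails only finitely often. The variable $\theta_N$ is normal with mean zero and variance $2/N$. So the first event has probability of order $\min\{1,\sqrt N\,a(\sqrt{t_N})\}$, and this probability tends to $1/2$ if $\sqrt N\,a(\sqrt{t_N})\to\infty$.

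Parts (i) and (ii). Take $g$ from Lemma 3.2(i), or $g=0$ if $n=1$. Then $a(\sqrt{t_N})=N^{-p\gamma/2+o(1)}$, which gives (i). If $p\gamma<3$, this quantity eventually exceeds $N^{-3/2}$. Lemma 3.3, applied with a countable base of neighborhoods $U$, gives (ii).

Parts (iii) and (iv). Argue in the same way with $a\equiv1$ from Lemma 3.2(ii), and with $a(\tau)=\tau/2$, respectively. ∎

## 4 The upper bound

Let Assumption 2.1 hold. Fix a compact set $\mathcal K\subset\mathbb R^{n+2m}$ and a penalty parameter

$$\rho>\bar\rho:=\max_{\mathcal K}\|\nabla_y\bar f\|/\sigma .$$

In example (9), $\bar\rho=\sqrt{20}<10$. The argument for (5) also applies to (6). Hence, if $(f,F)$ is close enough to $(\bar f,\bar F)$ in $C^1$ on $\mathcal K$, every KKT point of $P(f,F)$ in $\mathcal K$ satisfies

$$\|\lambda\|\le(\rho+\bar\rho)/2,\qquad\|h(w)\|\le C\sqrt\delta. \tag{12}$$

### 4.1 Second order points near a nonstationary point

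Fix $w^*\in\mathcal K\setminus S_M$. We call a linear subspace $Z$ *thin* if it contains a subspace $Z'$ such that

$$
\dim Z'\le m-1,\qquad \dim Z-\dim Z'\le n-1,\qquad \nabla\bar h(w^*)\text{ is injective on }Z'.
$$

Let $\mathcal Z$ be the finite family of thin subspaces of the form $E\times V$, where $E$ is the direction space of a face of $X$ and $V$ is a coordinate subspace of $\mathbb R^{2m}$.

**Lemma 4.1** *For every $L$ there is $K\ge1$ with the following property. Suppose that $t,\delta\le1/K$. Suppose also that, on $\mathcal K$, the pair $(f,F)$ is within $1/K$ of $(\bar f,\bar F)$ in $C^1$ and has second derivatives bounded by $L$. Then every second order point $w\in\mathcal K$ of $P(f,F)$ with $\|w-w^*\|\le1/K$ satisfies:*

*(i) for some $i$,*

$$\mu_i\tau\ge1/K\quad\text{and}\quad y_i,z_i\le K\tau; \tag{13}$$

*(ii) $d(w,w^*+Z)\le K\tau$ for some $Z\in\mathcal Z$.*

**Proof.** Otherwise, take a counterexample for each $K=1,2,\dots$. It suffices to show that (i) and (ii) hold with a fixed constant along a subsequence.

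By (12), the point $w^*$ is feasible, and we may assume that $(\lambda,\chi,\beta^y,\beta^z)$ converges. The limit satisfies (3) at $w^*$. We may also assume the following:

- the face of $X$ whose relative interior contains $x$ is fixed, with direction space $E$;
- $\max\{y_j,z_j\}/\tau$ is bounded for $j$ in a set $I$ and tends to infinity for $j\notin I$;
- for $j\notin I$, the same member of the pair is always the larger one.

We call that member *free*. The other member is at most $\tau$.

Part (i). Let $j\notin I$, and suppose that $y_j$ is free. Either $\mu_j=0$ and $\beta_j^y=0$, or $\beta_j^y=\beta_j^zz_j/y_j\to0$. The case where $z_j$ is free is symmetric. So the multiplier of each free variable tends to zero, and (4) holds in the limit for $j\notin I$.

If $j\in I$ and $\mu_j\tau\to0$, both limiting multipliers are nonpositive, and (4) holds again. Since $w^*\notin S_M$, some $i\in I$ must have $\mu_i\tau$ bounded away from zero along a subsequence. This proves (i).

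Part (ii). Let $V$ be spanned by the free variables and put $Z=E\times V$. Then $d(w,w^*+Z)=O(\tau)$, so it remains to show that $Z$ is thin.

Write $J^*=\nabla\bar h(w^*)$. Its submatrix with rows $j\notin I$ and the free columns is block triangular. The diagonal blocks are a principal submatrix of $\nabla_y\bar F$ and minus an identity matrix, so this submatrix is nonsingular. In particular $J^*$ is injective on $V$, and $\dim V=m-|I|\le m-1$. If $\dim E\le n-1$, take $Z'=V$.

Now let $\dim E=n$. Then $\chi=0$, and the limit $\lambda^*$ of $\lambda$ makes $\nabla\bar f+J^{*T}\lambda^*$ orthogonal to $Z$.

Suppose that $J^*Z=J^*V$. By the nonsingularity just shown, there is $\lambda'$ with $\lambda'_j=0$ for $j\in I$ such that $\nabla\bar f+J^{*T}\lambda'\perp V$. Then $\lambda'-\lambda^*$ is orthogonal to $J^*V=J^*Z$, so $\nabla\bar f+J^{*T}\lambda'\perp Z$. Thus (3) holds with $\lambda'$ and $\chi=0$. The corresponding $\beta$ vanishes on the free variables, and $\beta_j^z=\lambda'_j=0$ for $j\in I$. Hence (4) holds, contradicting $w^*\notin S_M$.

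Therefore $J^*$ is injective on $Z'=V+\mathbb Rv$ for some $v\in Z\setminus V$. This subspace has dimension $m-|I|+1$ and codimension $n-1$ in $Z$. So $Z$ is thin provided that $|I|\ge2$.

Finally, suppose that $I=\{i\}$, so that $J^*Z=\mathbb R^m$. We exclude this case by the argument of [12]. The spaces $T(w)$ contain subspaces that converge to $Z$ and vanish on the $i$-th pair. Indeed, if $y_j$ is free, use the direction $(1,-z_j/y_j)$ when $y_jz_j=t$ and the direction $(1,0)$ otherwise, and proceed symmetrically if $z_j$ is free. These subspaces contain bounded vectors $d$ with $J(v_i+d)=0$.

Every term $\mu_j\nabla^2(y_jz_j)$ is negative semidefinite on $T(w)$. By (8), condition (7) with $v=v_i+d$ therefore gives $0\le C-2\mu_i$. This is impossible, because $\mu_i\to\infty$. ∎

### 4.2 The measure of the exceptional shifts

The next lemma is the main estimate. It uses neither monotonicity nor a constraint qualification.

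**Lemma 4.2** *Given $K,L\ge1$, there are $C,\tau_0>0$ with the following property. Let $\tau\le\tau_0$ and $\delta>0$, and let $Q\subset\mathbb R^{n+2m}$ be a cube of side $s=\tau^{1/k}$. Let $f$ and $G$ be $C^k$, with derivatives of orders $1,\dots,k$ bounded by $L$ on $Q$. Let $B_Q$ be the set of $u\in\mathbb R^m$ for which $P(f,G+u)$ has a second order point in $Q$ satisfying (13). Then, for every cube $\Delta\subset\mathbb R^m$ of side $\ell$, the set $B_Q\cap\Delta$ has outer measure at most $C\tau\ell^{m-1}$.*

All cubes here have sides parallel to the axes.

**Proof.** There are finitely many types of strata and indices $i$, so we fix one of each. Let $\Lambda$ be the linear space defined by the face of $X$ and the vanishing coordinates of the stratum. We take $\tau_0\le1$, so that $\tau\le s^2\le s\le1$.

*Step 1: a semialgebraic superset.* Let $\tilde f$ and $\tilde h$ be the Taylor polynomials of degree $k-1$ of $f$ and $G-z$ at the center of $Q$. On $Q$, the errors in the derivatives of order $j\le2$ are at most $Cs^{k-j}=C\tau/s^j$. Let $\tilde J$ and $\tilde H$ be defined like $J$ and $H$, using $\tilde f$ and $\tilde h$.

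If $u\in B_Q$, there is a tuple $(w,\lambda,\mu,e_0,e_1,E_1,E_2)$ with the following properties. The point $w$ lies in $Q$ and in the stratum, $|\lambda_j|<\rho$ for all $j$, $\mu_j=0$ for inactive constraints, and (13) holds. Furthermore,

$$\|e_0\|\le C\tau,\qquad\|e_1\|,\|E_1\|\le C\tau/s,\qquad\|E_2\|\le C\tau/s^2,$$

and, with $J=\tilde J+E_1$,

$$\tilde h(w)+e_0+u=r(\lambda), \tag{14}$$

$$\nabla\tilde f(w)+\tilde J^T\lambda+\sum_j\mu_j\nabla(y_jz_j)+e_1\perp\Lambda, \tag{15}$$

$$v^T(\tilde H+E_2)v+(Jv)^TR^{-1}Jv\ge0\qquad\text{for all }v\in T(w). \tag{16}$$

Let $\tilde B\supseteq B_Q$ be the set of all $u$ for which such a tuple exists. These conditions define a single semialgebraic family, whose parameters are the Taylor coefficients, the center of $Q$, and $s,\tau,\delta$. By Proposition 2.3, we can select the tuple as a function of $u\in\tilde B$, with $N_0$ independent of the parameters.

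*Step 2: the selection usually varies slowly.* Let $\varphi$ be a component of the selection with values in an interval of length $b$. On each line in the $j$-th coordinate direction, $\int|\partial_j\varphi|\le N_0b$. So the set where $|\partial_j\varphi|>\kappa b/\tau$ has length at most $N_0\tau/\kappa$ on that line.

Apply this to $w$, $\lambda$, $e_0$ and $e_1$, and use Fubini's theorem. For each $\kappa\in(0,1]$, outside a subset of $\tilde B\cap\Delta$ of measure at most $C\tau\ell^{m-1}/\kappa$, the selection is $C^1$ near $u$ and

$$
\|\nabla w\|\le\kappa s/\tau,\qquad\|\nabla\lambda\|\le\kappa/\tau,\qquad\|\nabla e_0\|\le\kappa,\qquad\|\nabla e_1\|\le\kappa/s. \tag{17}
$$

*Step 3: slow variation contradicts (16).* Suppose that (17) holds at $u$. The constants below do not depend on $\kappa$.

For small $\kappa$ we have $\|\nabla e_0-E_1\nabla w\|\le1/2$. Since $\|v_i\|\le2K$ and $\|J\|\le C$, there is $\omega\in\mathbb R^m$ with $\|\omega\|\le C$ such that

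$$(\mathrm{Id}+\nabla e_0-E_1\nabla w)\,\omega=Jv_i .$$

Let a dot denote the derivative with respect to $u$ in the direction $\omega$. Then $\dot w\in T(w)$, so $v=v_i+\dot w\in T(w)$. Differentiating (14) gives $\tilde J\dot w+\dot e_0+\omega=R\dot\lambda$. By the choice of $\omega$, this becomes

$$Jv=R\dot\lambda. \tag{18}$$

Next, differentiate (15) and test against $d\in T(w)$. The terms containing $\dot\mu$ vanish, so

$$d^T\tilde H\dot w=-(\tilde Jd)^T\dot\lambda-d^T\dot e_1 .$$

Use this with $d=v$ and $d=v_i$ in the identity

$$v^T\tilde Hv=v_i^T\tilde Hv_i+v^T\tilde H\dot w+v_i^T\tilde H\dot w .$$

By (18), the term $\dot\lambda^TR\dot\lambda$ cancels in (16), and we are left with

$$
0\le v_i^T\tilde Hv_i+(E_1v-\tilde Jv_i)^T\dot\lambda-(v+v_i)^T\dot e_1+v^TE_2v. \tag{19}
$$

By (8) and (13), the first term is at most $C-2/(K\tau)$. By (17), $\|v\|\le C(1+\kappa s/\tau)$, and hence $\|E_1v\|\le C$. The second and third terms are therefore at most $C\kappa/\tau$. The last term is at most $C(\tau/s^2+\kappa^2/\tau)\le C+C\kappa/\tau$. Thus (19) gives

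$$0\le C+\frac{C\kappa-2/K}{\tau}.$$

This is false if we first fix $\kappa$ small and then take $\tau_0$ small. So all of $\tilde B\cap\Delta$ lies in the exceptional set of Step 2. ∎

### 4.3 Convergence

Let $S_N$ be the set of second order points of (2) that lie in $\mathcal K$.

**Theorem 4.3** *Let Assumption 2.1 hold, let $\rho>\bar\rho$, and let $0<\delta_N\le t_N\to0$. For all $\alpha,B>0$ there is $C$ such that, for $N\ge2$,*

$$
\operatorname{Prob}\{\mathbb D(S_N,S_M)>\alpha\}\le C\Big(\sqrt N\,(\log N)^{(m-1)/2}\,t_N^{\gamma/2}+N^{-B}\Big).
$$

**Proof.** Put $\tau=\sqrt{t_N}$, $s=\tau^{1/k}$ and $\epsilon_N=A\sqrt{\log N/N}$, with $A$ chosen below. We may assume that $N$ is large, $\gamma>0$ and $\tau\le\epsilon_N$, since otherwise the bound is trivial.

The set $\{w\in\mathcal K:d(w,S_M)\ge\alpha\}$ is compact. It therefore suffices to bound the probability that $S_N$ meets a small ball $U$ around a fixed $w^*\in\mathcal K\setminus S_M$.

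Write $F_N=G_N+\bar\eta$. Apply Hoeffding's inequality on a net of mesh $1/N$, and Bernstein's inequality to $\bar\eta$. If $A$ is large enough, then outside an event of probability $CN^{-B}$,

$$
\|\bar\eta\|\le\epsilon_N,\qquad \|(f_N,G_N)-(\bar f,\bar F)\|_{C^1(\mathcal K)}\le\epsilon_N. \tag{20}
$$

Suppose that (20) holds and $w\in S_N\cap U$. By Lemma 4.1, condition (13) holds and $d(w,w^*+Z)\le K\tau$ for some $Z\in\mathcal Z$. By (12) and $\delta_N\le t_N$, we also have $\|\bar h(w)\|\le C\epsilon_N$.

We count the cubes of a grid of side $s$ that can contain such a point. Write $Z=Z'\oplus Z''$ orthogonally, with $Z'$ as in the definition of a thin subspace. If $U$ is small, then near $w^*$ the map $\bar h$ expands distances in the directions of $Z'$ by at least a fixed positive factor.

Partition the range of the $Z''$-coordinate into at most $Cs^{-(n-1)}$ cells of diameter $s$. Within each cell, the possible $Z'$-coordinates form a set of diameter at most $C(s+\epsilon_N)$. Since $\tau\le s$, all the points in question lie in a deterministic family of at most

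$$Cs^{-(n-1)}(1+\epsilon_N/s)^{m-1} \tag{21}$$

cubes $Q$.

Now condition on $\zeta^1,\dots,\zeta^N$. If $w\in Q$, then $\bar\eta\in B_Q$, where $B_Q$ is the set in Lemma 4.2 for $(f_N,G_N)$. Also $\bar\eta=r(\lambda)-(G_N-z)(w)$, so (12) confines $\bar\eta$ to a fixed cube of side $Cs$. By (20), we may take the side of this cube to be $C\min\{s,\epsilon_N\}$.

By Lemma 4.2 and (21), $\bar\eta$ must therefore lie in a set of measure at most

$$
Cs^{-(n-1)}(1+\epsilon_N/s)^{m-1}\,\tau\,\min\{s,\epsilon_N\}^{m-1}\le C\tau^\gamma\epsilon_N^{m-1}.
$$

The vector $\bar\eta$ is independent of the conditioning. For iid vectors with a bounded density and finite covariance, the density of the normalized sum converges uniformly to a normal density [2, Theorem 19.1]. Hence the density of $\bar\eta$ is at most $CN^{m/2}$. Multiplying the two bounds proves the theorem. ∎

**Corollary 4.4** *Let $0<\delta_N\le t_N=cN^{-p}$ and $m\ge2$. Consider all problems satisfying Assumption 2.1, all compact sets $\mathcal K$ and all $\rho>\bar\rho$.*

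*(i) $\mathbb D(S_N,S_M)\to0$ always holds in probability if $p\gamma>1$, and always holds almost surely if $p\gamma>3$. The respective statement is false if the inequality is strictly reversed.*

*(ii) If $p\gamma>1$, the failure probability is at most $N^{(1-p\gamma)/2+o(1)}$, and this exponent is attained.*

*(iii) If $n=1$, or if Assumption 2.1 is imposed for every $k$, then convergence is guaranteed in probability if and only if $p>1$, and almost surely if and only if $p>3$.*

**Proof.** The positive statements follow from Theorem 4.3 and the Borel–Cantelli lemma. In (iii), $\gamma$ equals $1$ or can be taken arbitrarily close to $1$. The negative statements follow from Theorem 3.4, since $S_M$ is closed and local minimizers are second order points. ∎

## 5 Concluding remarks

In Tables 1–3 of [11], $t_N=\delta_N$ is divided by ten each time $N$ doubles. This corresponds to $p=\log_210\approx3.32$. Continued to all $N$, that rule gives almost sure convergence for infinitely smooth problems satisfying Assumption 2.1. It can fail for $C^2$ problems as soon as $n\ge2$.

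The obstruction comes from the coupling $\delta_N\le t_N$, and there is an elementary way to avoid it. Lemma 4.1 does not use this inequality. Since $R\succeq(\sqrt\delta/\rho)\,\mathrm{Id}$, taking $v=v_i$ in (7) gives

$$0\le C-\frac{2}{K\sqrt t}+\frac{C}{\sqrt\delta},$$

which is impossible when $\delta$ and $t/\delta$ are small. So under Assumption 2.1, with $\rho>\bar\rho$, almost sure convergence holds for all $n$ and $k\ge2$ if $\delta_N\to0$ and $t_N/\delta_N\to0$.

Theorem 3.4 asserts the existence of spurious local minimizers. It does not say which local minimizer a particular solver returns, and it does not concern global solutions. These minimizers are strict in the five variables treated in Proposition 3.1, but not in the remaining ones. For finite $k$ and $2\le n\le k$, we have not decided the endpoint cases $p\gamma=1$ and $p\gamma=3$.

## References

[1] R. Andreani, L. D. Secchin and P. J. S. Silva, Convergence properties of a second order augmented Lagrangian method for mathematical programs with complementarity constraints, *SIAM J. Optim.*, Vol. 28, pp. 2574–2600, 2018.

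[2] R. N. Bhattacharya and R. Ranga Rao, *Normal Approximation and Asymptotic Expansions*, Wiley, New York, 1976.

[3] K. L. Chung and P. Erdős, On the lower limit of sums of independent random variables, *Ann. of Math.*, Vol. 48, pp. 1003–1013, 1947.

[4] L. van den Dries, *Tame Topology and O-minimal Structures*, Cambridge University Press, 1998.

[5] T. Hoheisel, C. Kanzow and A. Schwartz, Theoretical and numerical comparison of relaxation methods for mathematical programs with complementarity constraints, *Math. Program.*, Vol. 137, pp. 257–288, 2013.

[6] C. Kanzow and A. Schwartz, A new regularization method for mathematical programs with complementarity constraints with strong convergence properties, *SIAM J. Optim.*, Vol. 23, pp. 770–798, 2013.

[7] S. Kochen and C. Stone, A note on the Borel–Cantelli lemma, *Illinois J. Math.*, Vol. 8, pp. 248–251, 1964.

[8] S. Lämmel and V. Shikhman, Solving mathematical programs with complementarity constraints by disjunctive regularizations, arXiv:2605.29757, 2026.

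[9] G. Liu, J. J. Ye and J. Zhu, Partial exact penalty for mathematical programs with equilibrium constraints, *Set-Valued Anal.*, Vol. 16, pp. 785–804, 2008.

[10] Y. Liu and G.-H. Lin, Convergence analysis of a regularized sample average approximation method for stochastic mathematical programs with complementarity constraints, *Asia-Pac. J. Oper. Res.*, Vol. 28, pp. 755–771, 2011.

[11] Y. Liu, H. Xu and J. J. Ye, Penalized sample average approximation methods for stochastic mathematical programs with complementarity constraints, *Math. Oper. Res.*, Vol. 36, pp. 670–694, 2011. Numbering refers to the version of November 11, 2010.

[12] S. Scholtes, Convergence properties of a regularization scheme for mathematical programs with complementarity constraints, *SIAM J. Optim.*, Vol. 11, pp. 918–936, 2001.

[13] S. Scholtes and M. Stöhr, How stringent is the linear independence assumption for mathematical programs with complementarity constraints?, *Math. Oper. Res.*, Vol. 26, pp. 851–863, 2001.

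[14] V. Shikhman and S. Lämmel, On stability of the Scholtes regularization for mathematical programs with complementarity constraints, arXiv:2501.07383, 2025.

[15] K. Wang and L. T. Biegler, Piecewise M-stationarity and convergence of a bounding algorithm for mathematical programs with complementarity constraints, arXiv:2603.23389, 2026.

[16] H. Whitney, A function not constant on a connected set of critical points, *Duke Math. J.*, Vol. 1, pp. 514–517, 1935.

[17] Y. Yomdin, The geometry of critical and near-critical values of differentiable mappings, *Math. Ann.*, Vol. 264, pp. 495–515, 1983.

## Appendix

**Proof of Lemma 3.3.** The sequence $Y_N=N\theta_N$ is a random walk with centered normal steps of variance $2$. Let $A_N=\{0\le Y_N\le cN^{-1/2}\}$. Then $\operatorname{Prob}(A_N)$ is of order $1/N$. For $M>N$, independence of the increments gives

$$
\operatorname{Prob}(A_M\mid Y_N)\le\frac{C}{\sqrt M\sqrt{M-N}}\le\frac C{M-N}.
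$$

Hence $\sum_{N\le T}\operatorname{Prob}(A_N)$ is of order $\log T$, while

$$\sum_{N,M\le T}\operatorname{Prob}(A_N\cap A_M)\le C(\log T)^2 .$$

By the Kochen–Stone lemma [7], the probability that infinitely many $A_N$ occur is at least the upper limit of the square of the first sum divided by the second. It is therefore positive. This event is invariant under finite permutations of the steps, so the Hewitt–Savage zero–one law shows that its probability is one. ∎
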